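\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,multirow}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\mymid}{\,|\,}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}

\title{Minimax-Optimal Memory for Reward-Agnostic Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many bits a learner must retain about a Markov decision process when the reward function is revealed only after exploration. With $S$ states, $A$ actions and horizon $H$, it is known that about $H^3SA/\varepsilon^2$ episodes suffice to find an $\varepsilon$-optimal policy for small $\varepsilon$, whether or not the reward is hidden. When the reward is visible, $\widetilde O(HSA)$ bits of memory suffice as well. We prove that hiding a single reward function raises the memory requirement to
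\[
HSA\cdot\min\Big\{S,\ \frac{H^3}{\varepsilon^2}\Big\}\ \text{ bits \quad (up to log factor)},
\]
even for a learner that knows the transition kernel exactly. The two terms are the size of the entire model and the size of the entire minimax-optimal dataset. Thus the smaller of the two cannot be substantially compressed, and the memory savings of model-free methods do not extend to reward-agnostic exploration. Under mild conditions we find the minimax memory up to a universal constant, including all logarithmic factors, for every number of reward functions and every failure probability below $1/20$. In particular, reward-free exploration requires $\Theta(HS^2A\log(H/\varepsilon))$ bits. The main construction is an optimal stopping problem in which the reward function decides which part of each transition distribution is read.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

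Samples and memory are two basic resources in reinforcement learning (RL). When the reward function is known, a tabular problem can be solved with little of either. Variants of Q-learning store a few numbers for each state-action-step triple, discard every transition after using it, and still attain the minimax rate up to logarithmic factors \citep{zhang2020almost,li2021breaking}. Such algorithms are called model-free because they use far less space than the transition kernel would occupy \citep{strehl2006pac,jin2018q}.

\subsection{Memory in reward-agnostic exploration}

In reward-agnostic exploration, the learner first interacts with the environment without reward information. It is then given one or more reward functions and must plan for each of them without further interaction. Consider an inhomogeneous Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$. \citet{li2024minimax} showed that, for small $\varepsilon$, polynomially many fixed rewards can be served to accuracy $\varepsilon$ with
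\begin{equation}\label{eq:episodes}
K=\widetilde O\Big(\frac{H^3SA}{\varepsilon^2}\Big)\ \text{ episodes}.
\end{equation}
This matches the lower bound for one known reward \citep{domingues2021episodic}. It is smaller by a factor of $S$ than the cost of reward-free exploration, where all rewards must be served at once \citep{jin2020reward,menard2021fast,ridel2026improved}. In terms of episodes, hiding the reward is nearly free.

The algorithm behind \eqref{eq:episodes} is model-based, however. It passes to its planning stage either $KH$ transitions or a table of $HS^2A$ counts. The earlier algorithm of \citet{zhang2020task} uses Q-learning updates, but it too keeps its dataset in order to replay it when a reward arrives. This leads to the following questions.
\begin{quote}
\emph{Can reward-agnostic exploration match reward-aware learning in memory, as it does in episodes? If not, how short can a summary of the environment be while still supporting a reward that is revealed later?}
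\end{quote}

Sample complexity lower bounds do not answer these questions. In the standard hard instances for \eqref{eq:episodes}, every state-action pair has at most two successors, so the whole kernel fits in $\widetilde O(HSA)$ bits. Moreover, a summary need not consist of samples. It may be any function of the kernel, such as a random projection or a collection of value functions.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
\toprule
rewards & paper & bits retained & type of bound\\
\midrule
one, known & \citet{zhang2020almost,li2021breaking} & $HSA$ & upper\\
\midrule
\multirow{3}{*}{reward-agnostic} & \citet{zhang2020task} & $H^6SA/\varepsilon^2$ & upper\\
 & \citet{li2024minimax,ridel2026improved} & $HS^2A$ & upper\\
 & this paper & $\min\{HS^2A,\,H^4SA/\varepsilon^2\}$ & upper and lower\\
\midrule
\multirow{2}{*}{reward-free} & \citet{jin2020reward,menard2021fast} & $HS^2A$ & upper\\
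 & this paper & $HS^2A$ & upper and lower\\
\bottomrule
\end{tabular}
\caption{Memory requirements with logarithmic factors suppressed. The reward-agnostic rows allow anywhere from one to $\mathsf{poly}(H,S,A)$ rewards. Entries for earlier work are the sizes of the tables or datasets kept by the respective algorithms.}
\label{tab:comparison}
\end{table}

\subsection{This paper}

We study the number of bits that must be passed from the exploration stage to the planning stage. Our lower bounds allow unlimited episodes, unlimited computation and free shared randomness. The results, compared with earlier work in Table~\ref{tab:comparison}, are as follows.
\begin{itemize}
\item \emph{One hidden reward.} For every $\varepsilon$ below a constant multiple of $H$, any learner must retain
\begin{equation}\label{eq:intro-one}
\Omega\Big(HSA\cdot\min\Big\{S,\ \frac{H^3\log A}{\varepsilon^2}\Big\}\Big)\ \text{ bits}.
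\end{equation}
This holds even if the reward is promised to come from a public list of at most $SA$ candidates. For small $\varepsilon$, the bound is $\Omega(1)$ bits per entry of the kernel. For large $S$, it is $\Omega(1)$ bits per transition in a dataset of $H^3SA/\varepsilon^2$ episodes.

\item \emph{Any number of rewards.} Suppose $m$ rewards are to be served with failure probability $\delta\le1/20$ and accuracy $\varepsilon\le\sqrt H$. Under mild conditions on $S$ and $H$, the minimax memory is
\begin{equation}\label{eq:intro-all}
\Theta\bigg(HSA\log\binom{n+S}{S}\bigg)\ \text{ bits},\qquad
n=\Big\lceil\frac{H^2}{\varepsilon^2}\min\Big\{S,\ H\log A+\log\frac m\delta\Big\}\Big\rceil,
\end{equation}
with no hidden logarithms. This is the cost of writing down a histogram of $n$ successors for every state-action-step triple. The case $m=\infty$ is reward-free exploration.
\end{itemize}
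It follows that the algorithm of \citet{li2024minimax} passes an optimal number of bits to its planning stage, up to a constant factor, in the regime where it is proved to be sample-optimal (Remark~\ref{rem:source}). In that regime one hidden reward needs the same order of memory as all rewards together. The factor $S$ that reward-agnostic exploration saves in episodes cannot be saved in memory.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. For a distribution $p$ and a function $f$ on the same finite set, $pf$ is the mean of $f$ under $p$ and $\mathsf{Var}_p(f)$ is its variance. The prefix $(w_1,\dots,w_{j-1})$ of a string $w$ is denoted by $w_{<j}$, and $\Ent$ is Shannon entropy in bits. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only, while $\widetilde O$ also hides logarithms. For $x,y>0$ let
\[
\phi(x,y)\coloneqq\min\{x,y\}\,\big(1+|\log(x/y)|\big).
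\]
The function $\phi$ is nondecreasing in each argument and satisfies $\phi(tx,ty)=t\phi(x,y)$. Hence changing its arguments by constant factors changes its value by at most a constant factor. The bounds $(N/k)^k\le\binom Nk\le(eN/k)^k$ show that for positive integers $n$ and $S$,
\begin{equation}\label{eq:binomial}
\log\binom{n+S}{S}\asymp\phi(n,S).
\end{equation}

\section{Problem formulation}

\paragraph{Markov decision processes.}
An environment consists of an initial distribution $\rho$ on $[S]$ and a kernel $P=\{P_{h,s,a}\}$. Here $P_{h,s,a}$ is the law of the next state when action $a\in[A]$ is taken in state $s$ at step $h\in[H]$; we call it a \emph{row} of $P$. A reward function assigns a number $r_h(s,a)\in[0,1]$ to each triple. Policies are Markov and may be randomized, with $\pi_h(a\mymid s)$ the probability of action $a$. For a given reward, $V_h^\pi(s)$ is the expected return of $\pi$ from state $s$ at step $h$. The optimal value function and Q-function are $V_h^\star$ and $Q_h^\star$, and $V_1^\pi(\rho)=\rho V_1^\pi$. A policy is \emph{$\varepsilon$-optimal} if $V_1^\star(\rho)-V_1^\pi(\rho)\le\varepsilon$.

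\paragraph{Summaries and goals.}
A \emph{$B$-bit scheme} has two parts. They share a random seed $\omega$ of unlimited length, drawn independently of the environment and the rewards.
\begin{itemize}
\item The \emph{encoder} maps $(P,\rho,\omega)$ to a summary $M\in\{0,1\}^B$.
\item The \emph{planner} receives $M$, $\omega$ and a set $\cR$ of reward functions. It returns a policy for each $r\in\cR$.
\end{itemize}
The scheme is \emph{$(\varepsilon,\delta,m)$-correct} if, for every environment and every set $\cR$ of at most $m$ rewards, all returned policies are $\varepsilon$-optimal with probability at least $1-\delta$ over $\omega$. Finite $m$ is the reward-agnostic setting. The value $m=\infty$ places no restriction on $\cR$ and is the reward-free setting. We study
\[
B^\star(\varepsilon,\delta,m)\coloneqq\min\big\{B:\ \text{some $B$-bit scheme is $(\varepsilon,\delta,m)$-correct}\big\}.
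\]

An encoder can simulate any exploration algorithm and output the contents of its memory when exploration ends. A lower bound on $B^\star$ is therefore a lower bound on the space used by every such algorithm, however many episodes it collects.

\section{Constructions}

This section describes the scheme that gives our upper bound and the two families of MDPs that give our lower bounds. The reasoning behind the hard instances is explained in Section~\ref{sec:intuition}.

\subsection{A two-stage scheme based on counts}\label{sec:scheme}

Define
\begin{equation}\label{eq:nstar}
L\coloneqq H\log A+\log\frac m\delta\qquad\text{and}\qquad n_\star\coloneqq\frac{H^2}{\varepsilon^2}\min\{S,L\}.
\end{equation}
The encoder stores a kernel $\widehat P$ whose entries are multiples of $1/n$, chosen as follows.
\begin{itemize}
\item If $L\le S$, let $\zeta=2H\log(3A)+2\log(m/\delta)$ and $n=\lceil100H^2\zeta/\varepsilon^2\rceil$. Each row $\widehat P_{h,s,a}$ is the empirical distribution of $n$ draws from $P_{h,s,a}$, and all draws are independent.
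\item If $L>S$, let $n=\lceil SH^2/\varepsilon\rceil$. Each entry of $P$ is rounded up or down to a multiple of $1/n$ in such a way that the rows still sum to one.
\end{itemize}
For each reward, the planner returns the greedy policy obtained by backward induction in $\widehat P$.

\subsection{Subroutine: storing a string in one distribution}

For an integer $q\ge2$ let $\ell_q\coloneqq\lceil16\log q\rceil$. There are codewords $z(1),\dots,z(q)\in\{\pm1\}^{\ell_q}$ with
\begin{equation}\label{eq:code}
\kappa(b,b')\coloneqq\frac{\langle z(b),z(b')\rangle}{\ell_q}\le\frac12\qquad\text{for all }b\ne b'.
\end{equation}
Indeed, by Hoeffding's inequality two uniformly random words violate this with probability at most $e^{-\ell_q/8}\le q^{-2}$, and there are fewer than $q^2$ pairs.

Both lower bounds store strings in rows of the kernel. A symbol is read by comparing the mean of a bounded function with a threshold, which may depend on the earlier symbols. The following lemma is proved in Section~\ref{sec:storage-proof}. Throughout, $\Gamma\coloneqq2^{17}$.

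\begin{lemma}\label{lem:storage}
Let $q\ge2$ be an integer, and let $D,\alpha>0$ satisfy $\min\{D,\alpha^{-2}\}\ge\Gamma$. There exist an integer $J\gtrsim\phi(\alpha^{-2},D)$, a set $\cX$ with $|\cX|\le\ell_qD$, distributions $p_w$ on $\cX$ indexed by $w\in[q]^J$, functions $y_{j,b}:\cX\to\{\pm1\}$, and thresholds $\tau_{j,b}:[q]^{j-1}\to[-1,1]$ such that, for all $w\in[q]^J$, $j\in[J]$ and $b\in[q]$,
\begin{equation}\label{eq:margin}
p_wy_{j,b}-\tau_{j,b}(w_{<j})\ \begin{cases}\ \ge\alpha&\text{if }w_j=b,\\ \ \le-\alpha&\text{if }w_j\ne b.\end{cases}
\end{equation}
If $\alpha^{-2}\le D$, then in addition $J\le D$ and the thresholds are constant functions.
\end{lemma}

\subsection{Two families of hard MDPs}\label{sec:families}

In both families, unspecified transitions are self-loops and unspecified rewards are zero. The parameter choices are checked in Section~\ref{sec:lower}.

\paragraph{Family I: optimal stopping.}
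Set
\begin{equation}\label{eq:param-I}
T=\Big\lfloor\frac H4\Big\rfloor,\quad S_0=\Big\lfloor\frac S3\Big\rfloor,\quad\eta=\frac1{8T},\quad
G=\min\Big\{T,\Big\lfloor\frac{S}{4\Gamma\ell_A}\Big\rfloor\Big\},\quad D=\frac{S}{4G\ell_A},\quad\alpha=\frac{1000\,\varepsilon}{T},
\end{equation}
and apply Lemma~\ref{lem:storage} with $q=A$. An instance is specified by a permutation $\sigma_{j,t,s,g}$ of $[A]$ for each $(j,t,s,g)\in[J]\times[T]\times[S_0]\times[G]$. These permutations define strings $w^{t,s,a,g}\in[A]^J$ by
\[
w_j^{t,s,a,g}=\sigma_{j,t,s,g}^{-1}(a).
\]
There are $S_0$ \emph{decision states} and one \emph{blank state}. For each $(g,x)\in[G]\times\cX$ there is an \emph{offer state} $(g,x)$ and an absorbing \emph{accepted state} $[g,x]$. We call $g$ the \emph{block} of these states. The initial state is a uniformly random decision state. Round $t\in[T]$ takes two steps.
\begin{itemize}
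\item At step $2t-1$, the agent takes an action $a$ in a decision state $s$. Each block $g$ is selected with probability $\eta$, in which case the next state is $(g,x)$ with $x\sim p_{w^{t,s,a,g}}$. With the remaining probability $1-G\eta$, the next state is blank.
\item At step $2t$, action $1$ in state $(g,x)$ \emph{accepts} the offer and leads to $[g,x]$. Every other action \emph{declines} it and leads to a uniformly random decision state. In the blank state all actions decline.
\end{itemize}
For $(j,g,b)\in[J]\times[G]\times[A]$, define the reward $r^{j,g,b}$ by
\begin{subequations}\label{eq:reward-I}
\begin{align}
r_{2t-1}^{j,g,b}(s,a)&=\frac{1-\tau_{j,b}(w^{t,s,a,g}_{<j})}{16}&&\text{for decision states $s$ and }t\in[T],\\
r_h^{j,g,b}([g,x],a)&=\frac{3+y_{j,b}(x)}{4}&&\text{for $x\in\cX$ and }2T<h\le4T.
\end{align}
\end{subequations}
These values lie in $[0,1]$. Accepted states outside block $g$ pay nothing.

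\paragraph{Family II: tagged exits.}
Set
\begin{equation}\label{eq:param-II}
T=\Big\lfloor\frac H2\Big\rfloor,\qquad q=\min\Big\{1+m\Big\lfloor\frac1{20\delta}\Big\rfloor,\ \big\lfloor e^{S/(128\Gamma)}\big\rfloor\Big\},\qquad D=\frac S{4\ell_q},\qquad\alpha=\frac{100\,\varepsilon}T,
\end{equation}
and apply Lemma~\ref{lem:storage}. As in \citet{domingues2021episodic}, the agent starts in a waiting state and then descends a tree. In the waiting state, action $1$ stays and all other actions lead to the root of a complete binary tree with $2^d$ leaves, where $S/16<2^d\le S/8$. At an internal node, action $1$ goes left and all other actions go right. Every leaf can thus be reached at every step $h\ge d+2$.

A \emph{site} is a triple $e=(h,s,i)$, where $d+2\le h\le T$, $s$ is a leaf, and $i\in[\lfloor A/2\rfloor]$. Let $\cE$ be the set of sites. Fix a code $\{z'(e)\}_{e\in\cE}$ of length $\ell'=\ell_{|\cE|}$ as in \eqref{eq:code}, with normalized inner products $\kappa'$. The remaining states are absorbing: \emph{tag states} $[\ell']\times\{\pm1\}$, \emph{data states} $\cX$, a \emph{reference state} and a sink.

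An instance is specified by a string $w^e\in[q]^J$ for each site. Site $e=(h,s,i)$ has two \emph{exits}, namely the actions $2i-1$ and $2i$ in state $s$ at step $h$.
\begin{itemize}
\item With probability $1/2$, either exit leads to the tag state $(u,z'_u(e))$, where $u$ is uniform on $[\ell']$.
\item Otherwise, action $2i-1$ leads to a data state drawn from $p_{w^e}$, and action $2i$ leads to the reference state.
\end{itemize}
Actions at leaves that are not exits lead to the sink. For $(j,e,b)\in[J]\times\cE\times[q]$, the reward $r^{j,e,b}$ is paid at steps $T<h\le2T$, whatever the action, and equals
\begin{equation}\label{eq:reward-II}
\frac{1+vz'_u(e)}2\ \text{ at tag state }(u,v),\qquad
\frac{1+y_{j,b}(x)}{16}\ \text{ at data state }x,\qquad
\frac{1+\tau_{j,b}(w^e_{<j})}{16}\ \text{ at the reference state}.
\end{equation}

\subsection{Intuition}\label{sec:intuition}

Ignore logarithms and suppose that $S$ is large. By Lemma~\ref{lem:storage}, a distribution whose means can be read to accuracy $\alpha$ holds about $\alpha^{-2}$ bits. In Family~II each episode uses one informative row, and payoffs are of order $H$. A near-optimal policy reads this row to accuracy $\varepsilon/H$, so each row holds about $H^2/\varepsilon^2$ bits. For a single reward, this falls short of \eqref{eq:intro-one} by a factor of $H$.

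Now suppose that the informative part of each row has probability only about $1/H$. Its effect on the value of an action shrinks by a factor of $H$. But the episode now visits about $H$ informative rows, so the error that can be tolerated at each of them also shrinks by a factor of $H$. The two effects cancel, and a block of probability $1/H$ still holds $H^2/\varepsilon^2$ bits. A row has room for about $H$ such blocks.

The difficulty is that a block must lead to absorbing states in order to produce payoffs of order $H$. If all blocks did so, the episode would be absorbed after $O(1)$ steps and the gain would disappear. The stopping decision resolves this. Under the reward $r^{j,g,b}$, an optimal agent accepts offers from block $g$ and declines all others. The reward therefore selects which block is absorbing, and it does so after the summary has been written.

\section{Main results}

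In the statements below, $c_0>0$ is a sufficiently small universal constant and $C_0$ is a sufficiently large one. We start with a single reward.

\begin{theorem}[One hidden reward]\label{thm:one}
Suppose that $A\ge2$, $H\ge4$, $S\ge C_0\log A$, $0<\varepsilon\le c_0H$ and $0<\delta\le1/20$. Then
\begin{equation}\label{eq:thm-one}
B^\star(\varepsilon,\delta,1)\gtrsim HSA\cdot\phi\Big(\frac{H^2}{\varepsilon^2}\min\{S,H\log A\},\ S\Big).
\end{equation}
Moreover, there is a list of at most $SA$ rewards, depending only on $(S,A,H,\varepsilon)$, with the following property. Any $B$-bit scheme that is required to be $(\varepsilon,\delta,1)$-correct only for rewards on this list still satisfies
\begin{equation}\label{eq:thm-list}
B\gtrsim HSA\cdot\min\Big\{S,\ \frac{H^3\log A}{\varepsilon^2}\Big\}.
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:proof-one}. For comparison, $HS\lceil\log_2A\rceil$ bits suffice when the encoder knows the reward, since it can store an optimal policy. The second part of the theorem covers the formulations in which a polynomial-size class of rewards is announced before exploration \citep{ridel2026improved,chen2026optimal}.

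The next two theorems give the dependence on $m$ and $\delta$. Recall $L$ and $n_\star$ from \eqref{eq:nstar}.

\begin{theorem}[Any number of rewards]\label{thm:many}
In addition to the assumptions of Theorem~\ref{thm:one}, suppose that $H\ge C_0\log S$ and $S\ge C_0\log(HA)$. Then for every $m\in\{1,2,\dots\}\cup\{\infty\}$,
\[
B^\star(\varepsilon,\delta,m)\gtrsim HSA\cdot\phi(n_\star,S).
\]
\end{theorem}

\begin{theorem}[Matching upper bound]\label{thm:upper}
Let $A\ge2$, $0<\varepsilon\le H$, $0<\delta<1$ and $m\in\{1,2,\dots\}\cup\{\infty\}$. The scheme of Section~\ref{sec:scheme} is $(\varepsilon,\delta,m)$-correct. If $\varepsilon\le\sqrt H$ or $L\le S$, it uses
\[
B\lesssim HSA\cdot\phi(n_\star,S)
\]
bits. In the remaining case the same bound holds with an extra factor of $1+\log H$.
\end{theorem}

These are proved in Sections~\ref{sec:proof-many} and~\ref{sec:upper}. Together with \eqref{eq:binomial}, they give \eqref{eq:intro-all}. Under the assumptions of Theorem~\ref{thm:many}, with $\varepsilon\le\sqrt H$ and constant $\delta$, three special cases are worth recording:
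\begin{align*}
B^\star&\asymp\frac{H^4SA\,\log A\,\log S}{\varepsilon^2}&&\text{if }m\le A^H\text{ and }S\ge(H^3\varepsilon^{-2}\log A)^2;\\
B^\star&\asymp HS^2A\log\frac H\varepsilon&&\text{if }S\le H/\varepsilon,\text{ for every }m\ge1;\\
B^\star&\asymp HS^2A\log\frac H\varepsilon&&\text{if }m\ge e^S,\text{ including }m=\infty.
\end{align*}
The order of $B^\star$ does not change as $m$ grows from $1$ to $A^H$. The number of episodes behaves differently: up to logarithms, it is proportional to $\min\{\log m,S\}$ \citep{chen2026optimal}.

\begin{remark}[The algorithm of \citet{li2024minimax}]\label{rem:source}
Its planning stage needs only the transition counts of $K$ episodes and one subsample size for each triple. These occupy $O(HS^2A\log K)$ bits. Fix $\delta\le1/20$ and take the optimal sample size $K\asymp H^3SA\varepsilon^{-2}\log(KH)$. The hypotheses of Theorem~1 of that paper force $K\gtrsim(HSA)^7$, and hence $\varepsilon^{-2}/S\gtrsim K^{3/7}/\log K$. Under the assumptions of our Theorem~\ref{thm:one}, the bound \eqref{eq:thm-one} then gives $B^\star\gtrsim HS^2A\log K$. The size of this summary is therefore optimal up to a constant factor.
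\end{remark}

\begin{remark}[Encoders that must explore]
The upper bound does not depend on knowing $P$ exactly. Reward-free exploration produces, with polynomially many episodes and with probability $1-\delta/2$, a model in which the value of every policy under every reward is accurate to within $\varepsilon/4$ \citep{jin2020reward}. Applying our scheme to that model with parameters $(\varepsilon/2,\delta/2)$ gives a summary of the same order.
\end{remark}

\begin{remark}[Discounted MDPs]
Let the discount factor be $\gamma\ge3/4$ and put $H=\lfloor(1-\gamma)^{-1}\rfloor$. An episodic MDP with $\lfloor(S-1)/H\rfloor$ states embeds in a discounted MDP with $S$ states: include the step in the state, end in a sink, and multiply the step-$h$ reward by $\gamma^{H-h}$. All initial values are multiplied by $\gamma^{H-1}\ge1/e$. Theorem~\ref{thm:one} therefore gives a lower bound of order $SA(1-\gamma)^{-3}\varepsilon^{-2}$ bits when $(1-\gamma)\varepsilon$ is below a small constant and $S\ge C_0(1-\gamma)^{-4}\varepsilon^{-2}\log A$. Up to logarithms, this is the minimax number of samples under a generative model \citep{azar2013minimax}.
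\end{remark}

\section{Prior art}

\paragraph{Reward-free and reward-agnostic exploration.}
\citet{jin2020reward} introduced reward-free exploration, and \citet{menard2021fast} reduced its cost to $\widetilde O(H^3S^2A/\varepsilon^2)$ episodes. \citet{zhang2020task} showed that a factor of $S$ can be saved for a small set of fixed rewards, and \citet{li2024minimax} obtained the optimal dependence on $H$. \citet{ridel2026improved} reduced the burn-in cost and proved the matching reward-free lower bound. For $m$ rewards known in advance, \citet{chen2026optimal} gave nearly matching bounds without burn-in. The lower bounds in these papers concern episodes. We are not aware of an earlier lower bound on the memory required in either setting. The layout of Family~II, with many exits into a common set of terminal states, follows the hard instances of \citet{jin2020reward} and \citet{domingues2021episodic}.

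\paragraph{Memory, communication and world models in RL.}
The memory-efficient algorithms cited in the introduction have access to the reward. The same is true of the communication bounds of \citet{salgia2024sample} for federated Q-learning, and of the bounds of \citet{zhao2026provable} on the bits needed to retain the values of a Markov reward process. Closer in spirit is work showing that good decisions for many tasks reveal the dynamics. \citet{richens2025general} extract an approximate model from an agent that handles multi-step goals, and \citet{batra2026optimal} characterizes what the optimal actions for all rewards determine about a kernel. Our results quantify this effect in bits, for approximately optimal policies and even when only one reward is ever presented.

\paragraph{Sketching and one-way communication.}
The reward-agnostic and reward-free requirements correspond to the ``for each'' and ``for all'' guarantees in sketching \citep{andoni2016sketching}. \citet{liberty2016space} showed that sampling is a nearly optimal sketch for itemset frequencies, and \citet{alon2017optimal} gave sharp bounds for sketching Euclidean inner products. We use several known tools from this area. Reading $\alpha^{-2}$ bits through correlations of size $\alpha$ underlies the one-way lower bound for Hamming distance \citep{jayram2008one}. Decoding a symbol given its predecessors is augmented indexing \citep{miltersen1998data}. It was combined with geometrically decreasing scales by \citet{doba2010lower}, and with large alphabets by \citet{jayram2013optimal}. Lemma~\ref{lem:storage} combines these ideas with Kashin representations \citep{kashin1977,lyubarskii2010uncertainty}. The ingredient specific to MDPs is Family~I, which supplies the additional factor of $H$.

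\paragraph{Planning in an empirical model.}
Our upper bound uses the total variance argument of \citet{azar2013minimax}. To obtain the right logarithms we replace the union bound over rows by a comparison with the uniformly random policy, a change of measure also used by \citet{kearns1999approximate}. \citet{zamir2026closing} avoid uniform concentration over rows by other means in the regret setting.

\section{Analysis for the lower bounds (proofs of Theorems~\ref{thm:one} and~\ref{thm:many})}\label{sec:lower}

In each proof we draw a random member of the relevant family, independently of $\omega$, and use the planner to recover most of the symbols that define it. The rewards we present are deterministic functions of the instance. Conditional on the instance they are fixed, so the correctness guarantee applies to them.

\subsection{Preliminary facts}

We need the following form of the augmented indexing bound.

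\begin{lemma}\label{lem:fano}
Let $W=(W_{j,i})_{j\in[J],\,i\in\cI}$ be a random array with entries in $[q]$, $q\ge2$, independent of $\omega$. Suppose that $\Ent(W)\ge\frac12J|\cI|\log_2q$, and let $M$ take values in $\{0,1\}^B$. Write $W_{<j}$ for the first $j-1$ rows of $W$. Suppose that each $W_{j,i}$ can be estimated from $(M,\omega,W_{<j})$ and fresh randomness, with error probability at most $0.06$ on average over $(j,i)$. Then
\[
B\ge\tfrac1{10}J|\cI|\log_2q.
\]
\end{lemma}

\begin{proof}
The binary entropy function $h_2$ is concave, increases on $[0,1/2]$, and satisfies $h_2(0.06)<0.33$. The chain rule, subadditivity and Fano's inequality give
\[
\Ent(W)-B\le\Ent(W\mymid M,\omega)\le\sum_{j,i}\Ent(W_{j,i}\mymid M,\omega,W_{<j})\le J|\cI|\big(h_2(0.06)+0.06\log_2q\big).
\]
The right-hand side is at most $0.4\,J|\cI|\log_2q$.
\end{proof}

\subsection{Main steps for Theorem~\ref{thm:one}}\label{sec:proof-one}

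We use Family~I. The assumptions ensure that $T\ge1$, $G\ge1$, $D\ge\Gamma$ and $\alpha^{-2}\ge\Gamma$ in \eqref{eq:param-I}, so Lemma~\ref{lem:storage} applies. We also have $G\eta\le1/8$ and $G|\cX|\le S/4$. The construction therefore uses at most $S/3+1+S/2\le S$ states. Finally,
\begin{equation}\label{eq:Gl}
G\ell_A\asymp\min\{S,H\log A\}\qquad\text{and}\qquad\alpha\asymp\varepsilon/H.
\end{equation}

\paragraph{Step 1: computing the optimal Q-function.}
Fix an instance and a reward $r^{j,g,b}$. Let $u_t$ be the average of $V^\star_{2t-1}$ over the decision states, so that $u_{T+1}=0$. We show by backward induction that $0\le u_t\le\frac38(T+1-t)$.

Assume this for $t+1$ and consider step $2t$. Declining has value $u_{t+1}\in[0,T)$. Accepting an offer $(g,x)$ from block $g$ has value $T(3+y_{j,b}(x))/2\ge T$, and accepting any other offer has value $0$. Hence $V_{2t}^\star(g,x)=T(3+y_{j,b}(x))/2$, while $V^\star_{2t}=u_{t+1}$ at all other offer states and at the blank state. Writing $w=w^{t,s,a,g}$ and using $\eta T/2=1/16$, we get
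\begin{align}
Q^\star_{2t-1}(s,a)&=\frac{1-\tau_{j,b}(w_{<j})}{16}+\frac{3+p_wy_{j,b}}{16}+(1-\eta)u_{t+1}\notag\\
&=\frac14+\frac{p_wy_{j,b}-\tau_{j,b}(w_{<j})}{16}+(1-\eta)u_{t+1}.\label{eq:Qstar}
\end{align}
This is at most $3/8+u_{t+1}$, which completes the induction.

The only action with $w_j^{t,s,a,g}=b$ is $a=\sigma_{j,t,s,g}(b)$. By \eqref{eq:margin} and \eqref{eq:Qstar}, this action is optimal and
\begin{equation}\label{eq:gap}
V^\star_{2t-1}(s)-Q^\star_{2t-1}(s,a)\ge\frac\alpha8\qquad\text{for all }a\ne\sigma_{j,t,s,g}(b).
\end{equation}

\paragraph{Step 2: a near-optimal policy is right at most decision states.}
For a policy $\pi$, let $u_t^\pi$ be the average of $V^\pi_{2t-1}$ over the decision states. Put
\[
\Delta_t=u_t-u_t^\pi,\qquad\mathsf{err}_t=\frac1{S_0}\sum_{s\in[S_0]}\Big(1-\pi_{2t-1}\big(\sigma_{j,t,s,g}(b)\mymid s\big)\Big).
\]
The Bellman equations give
\begin{equation}\label{eq:bellman}
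V^\star_{2t-1}(s)-V^\pi_{2t-1}(s)=\sum_a\pi_{2t-1}(a\mymid s)\Big[V^\star_{2t-1}(s)-Q^\star_{2t-1}(s,a)+P_{2t-1,s,a}\big(V^\star_{2t}-V^\pi_{2t}\big)\Big].
\end{equation}
At the blank state and at offer states outside block $g$, the policy obtains $u^\pi_{t+1}\ge0$ if it declines and $0$ if it accepts. Thus $V^\star_{2t}-V^\pi_{2t}\ge\Delta_{t+1}$ at these states, which have total probability $1-\eta$ under every action. In block $g$ the difference is nonnegative. Averaging \eqref{eq:bellman} over $s$ and applying \eqref{eq:gap} yields
\[
\Delta_t\ge\frac\alpha8\,\mathsf{err}_t+(1-\eta)\Delta_{t+1}.
\]
Since $\Delta_{T+1}=0$ and $(1-\eta)^T\ge7/8$, it follows that
\[
V_1^\star(\rho)-V_1^\pi(\rho)=\Delta_1\ge\frac{7\alpha}{64}\sum_{t=1}^T\mathsf{err}_t.
\]
Every $\varepsilon$-optimal policy therefore satisfies
\begin{equation}\label{eq:few-errors}
\frac1T\sum_{t=1}^T\mathsf{err}_t\le\frac{64\,\varepsilon}{7\alpha T}<0.01.
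\end{equation}

\paragraph{Step 3: decoding the permutations.}
Draw all the permutations independently and uniformly. Let $M$ be the summary of the resulting environment under an $(\varepsilon,\delta,1)$-correct scheme. Set
\[
\cI=[T]\times[S_0]\times[G]\times[A],\qquad W_{j,(t,s,g,b)}=\sigma_{j,t,s,g}(b).
\]
Since $A!\ge A^{A/2}$, we have $\Ent(W)\ge\frac12J|\cI|\log_2A$.

By \eqref{eq:reward-I}, the reward $r^{j,g,b}$ is determined by $(j,g,b)$ and $W_{<j}$. To estimate $W_{j,(t,s,g,b)}$, give this reward to the planner, obtain a policy $\widehat\pi$, and draw an action from $\widehat\pi_{2t-1}(\cdot\mymid s)$. For each $(j,g,b)$, the policy is $\varepsilon$-optimal with probability at least $0.95$. By \eqref{eq:few-errors}, the error probability averaged over $(t,s)$ is at most $0.06$. Lemma~\ref{lem:fano} now gives
\begin{equation}\label{eq:count-I}
B\ge\tfrac1{10}\,TS_0GAJ\log_2A\ \gtrsim\ HSA\cdot G\ell_A\cdot J.
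\end{equation}

\paragraph{Step 4: counting the bits.}
By Lemma~\ref{lem:storage} and the homogeneity of $\phi$,
\[
G\ell_A\cdot J\gtrsim G\ell_A\,\phi\Big(\frac1{\alpha^2},\frac{S}{4G\ell_A}\Big)=\phi\Big(\frac{G\ell_A}{\alpha^2},\frac S4\Big).
\]
Combining this with \eqref{eq:Gl} and \eqref{eq:count-I} proves \eqref{eq:thm-one}.

For the second claim, repeat the construction with $\alpha$ replaced by $\alpha'=\max\{\alpha,D^{-1/2}\}$. A larger margin only strengthens \eqref{eq:few-errors}, so Steps 1--3 remain valid. Now $\Gamma\le(\alpha')^{-2}\le D$, so the thresholds are constant and $J\le D$. The rewards $r^{j,g,b}$ then do not depend on the instance, and there are at most $GJA\le SA$ of them. They form the required list. Since $J\gtrsim\min\{\alpha^{-2},D\}$, the bound \eqref{eq:count-I} becomes
\[
B\gtrsim HSA\min\Big\{\frac{G\ell_A}{\alpha^2},\,S\Big\}\asymp HSA\min\Big\{\frac{H^3\log A}{\varepsilon^2},\,S\Big\},
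\]
where the last step uses \eqref{eq:Gl} and $\varepsilon\le H$. This proves \eqref{eq:thm-list}.\qed

\subsection{Main steps for Theorem~\ref{thm:many}}\label{sec:proof-many}

We use Family~II. For large $C_0$, the parameters in \eqref{eq:param-II} satisfy $q\ge2$ and $\ell_q\le32\log q\le S/(4\Gamma)$, so $D\ge\Gamma$. For small $c_0$ we have $\alpha^{-2}\ge\Gamma$. The condition $H\ge C_0\log S$ gives
\[
|\cE|=(T-d-1)\,2^d\lfloor A/2\rfloor\asymp HSA,
\]
and the condition $S\ge C_0\log(HA)$ gives $2\ell'\le S/4$. The tree, the tag states and the data states each take at most $S/4$ states, and there are three further states. The construction thus fits in $S$ states. Because $m/\delta\ge20$, we also have
\begin{equation}\label{eq:lq}
\ell_q\asymp\log q\asymp\min\{S,\log(m/\delta)\}.
\end{equation}

\paragraph{Step 1: a near-optimal policy tests one symbol.}
Fix an instance and a reward $r^{j,e,b}$, where $e=(h,s,i)$. An episode uses at most one exit, and its return is zero if it uses none. By \eqref{eq:reward-II}, an exit at site $e'$ has expected return
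\[
\frac T2\Big(\frac{1+\kappa'(e,e')}2+\frac{1+\nu}{16}\Big),
\]
where $\nu=p_{w^{e'}}y_{j,b}$ for the odd action and $\nu=\tau_{j,b}(w^e_{<j})$ for the even action. In both cases $|\nu|\le1$.

The exits at $e$ have return at least $T/2$. By \eqref{eq:code}, all other exits have return at most $7T/16$. By \eqref{eq:margin}, the two exits at $e$ differ in return by at least $T\alpha/32$, and the odd one is better exactly when $w_j^e=b$. Since $\alpha\le1$, the best exit beats every alternative by at least $T\alpha/32>3\varepsilon$. An $\varepsilon$-optimal policy $\pi$ must use it with probability greater than $2/3$. The probability of using action $a$ in state $s$ at step $h$ is at most $\pi_h(a\mymid s)$, and so
\begin{equation}\label{eq:test}
\pi_h(2i-1\mymid s)>\tfrac12\quad\Longleftrightarrow\quad w_j^e=b.
\end{equation}

\paragraph{Step 2: decoding the strings.}
Let the symbols $W_{j,e}=w_j^e$ be independent and uniform on $[q]$, and let $M$ be the summary under an $(\varepsilon,\delta,m)$-correct scheme. For fixed $(j,e)$, the rewards $r^{j,e,b}$ with $b\in[q-1]$ are determined by $W_{<j}$. By the choice of $q$, they can be split into at most $\lfloor1/(20\delta)\rfloor$ sets of at most $m$ rewards each. Run the planner on each set, using the same $M$ and $\omega$.

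By the union bound, all resulting policies are $\varepsilon$-optimal with probability at least $0.95$. On this event, the test \eqref{eq:test} identifies $W_{j,e}$: it is the unique $b\le q-1$ that passes, or $q$ if none does. Lemma~\ref{lem:fano} with $\cI=\cE$, followed by Lemma~\ref{lem:storage} and \eqref{eq:lq}, gives
\begin{equation}\label{eq:count-II}
B\ge\tfrac1{10}|\cE|J\log_2q\gtrsim HSA\cdot\phi\Big(\frac{\ell_q}{\alpha^2},\frac S4\Big)\asymp HSA\cdot\phi\Big(\frac{H^2}{\varepsilon^2}\min\Big\{S,\log\frac m\delta\Big\},\ S\Big).
\end{equation}

\paragraph{Step 3: combining the two families.}
An $(\varepsilon,\delta,m)$-correct scheme is also $(\varepsilon,\delta,1)$-correct, so both \eqref{eq:thm-one} and \eqref{eq:count-II} apply. In at least one of these bounds, the first argument of $\phi$ is at least $n_\star/2$. This proves Theorem~\ref{thm:many}.\qed

\subsection{Proof of Lemma~\ref{lem:storage}}\label{sec:storage-proof}

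We use the following standard form of Kashin's representation. A short proof is included in Appendix~\ref{sec:kashin}.

\begin{lemma}\label{lem:kashin}
For every integer $k\ge1$ there is a matrix $U\in\{\pm1\}^{64k\times k}$ with the following property. For each $\theta\in[-1,1]^k$, some $\mu\in[-1,1]^{64k}$ satisfies $\frac1{64k}U^\top\mu=\frac1{4\sqrt k}\theta$.
\end{lemma}

\paragraph{Step 1: choosing the dimensions.}
Let $N=\min\{D,\alpha^{-2}\}$ and
\[
k_1=\Big\lfloor\frac N\Gamma\Big\rfloor,\qquad k_2=1+\Big\lfloor\log_2\frac DN\Big\rfloor,\qquad k_3=1+\Big\lfloor\log_{81}\frac{\alpha^{-2}}N\Big\rfloor,\qquad J=k_1k_2k_3.
\]
All three factors are positive integers, and $J\gtrsim\phi(\alpha^{-2},D)$. Since $\Gamma\ge1024\cdot81$,
\begin{equation}\label{eq:dimensions}
64\,k_12^{k_2}\le D\qquad\text{and}\qquad1024\,k_181^{k_3}\le\alpha^{-2}.
\end{equation}
Identify $[J]$ with $[k_1]\times[k_2]\times[k_3]$ in lexicographic order, and write $j=(j_1,j_2,j_3)$. Let
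\[
\cX=[\ell_q]\times[64k_1]\times\{\pm1\}^{k_2}.
\]
By \eqref{eq:dimensions}, $|\cX|\le\ell_qD$. Take $U$ from Lemma~\ref{lem:kashin} with $k=k_1$, set $\lambda=1/(4\sqrt{k_1})$, and let $z$ be a code satisfying \eqref{eq:code}.

\paragraph{Step 2: writing a string.}
Fix $w\in[q]^J$. For each $u\in[\ell_q]$ and $j_2\in[k_2]$, define $\theta^{u,j_2}\in[-1,1]^{k_1}$ by
\[
\theta^{u,j_2}_{j_1}=\sum_{i=1}^{k_3}9^{-i}z_u(w_{j_1,j_2,i}).
\]
Lemma~\ref{lem:kashin} provides $\mu^{u,j_2}\in[-1,1]^{64k_1}$ with $\frac1{64k_1}U^\top\mu^{u,j_2}=\lambda\theta^{u,j_2}$. The distribution $p_w$ generates $(u,v,\beta)\in\cX$ as follows. The pair $(u,v)$ is uniform. Given this pair, the signs $\beta_{j_2}$ are independent with means $\mu_v^{u,j_2}$.

\paragraph{Step 3: reading a symbol.}
Define
\[
y_{j,b}(u,v,\beta)=z_u(b)\,U_{v,j_1}\,\beta_{j_2},\qquad
\tau_{j,b}(w_{<j})=\lambda\sum_{i<j_3}9^{-i}\kappa(b,w_{j_1,j_2,i})+\frac34\lambda9^{-j_3}.
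\]
The threshold involves only positions preceding $j$ and lies in $[-1,1]$. Averaging first over $\beta$ and $v$, and then over $u$, gives
\[
p_wy_{j,b}=\frac\lambda{\ell_q}\sum_uz_u(b)\,\theta_{j_1}^{u,j_2}=\lambda\sum_{i=1}^{k_3}9^{-i}\kappa(b,w_{j_1,j_2,i}).
\]
The terms with $i>j_3$ have total magnitude at most $\lambda9^{-j_3}/8$. Therefore
\[
\Big|p_wy_{j,b}-\tau_{j,b}(w_{<j})-\lambda9^{-j_3}\Big(\kappa(b,w_j)-\frac34\Big)\Big|\le\frac{\lambda9^{-j_3}}8.
\]
The quantity $\kappa(b,w_j)-3/4$ equals $1/4$ if $w_j=b$ and is at most $-1/4$ otherwise. By \eqref{eq:dimensions}, we have $\lambda9^{-j_3}/8\ge9^{-k_3}/(32\sqrt{k_1})\ge\alpha$. This proves \eqref{eq:margin}.

Finally, if $\alpha^{-2}\le D$ then $k_3=1$. In that case every threshold equals $\lambda/12$, and $J=k_1k_2\le D$.\qed

\section{Analysis for the upper bound (proof of Theorem~\ref{thm:upper})}\label{sec:upper}

A union bound over rows would introduce a factor of $\log(HSA)$ into the number of draws. The next lemma avoids it. Its sample size does not depend on $S$, and the confidence term multiplies $H^2$ rather than $H^3$.

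\begin{lemma}\label{lem:plugin}
Fix an environment, a reward, $0<\varepsilon\le H$ and $0<\delta'<1$. Let $\zeta=2H\log(3A)+2\log(1/\delta')$, and let $\widehat P$ be the empirical kernel formed from $n\ge100H^2\zeta/\varepsilon^2$ independent draws per row. With probability at least $1-\delta'$, the greedy policy obtained by backward induction in $\widehat P$ is $\varepsilon$-optimal in $P$.
\end{lemma}

We first deduce the theorem. A row of $\widehat P$ takes one of at most $\binom{n+S}{S}$ values. By \eqref{eq:binomial}, the scheme therefore uses $B\lesssim HSA\,\phi(n,S)$ bits.

Suppose that $L\le S$. Lemma~\ref{lem:plugin} with $\delta'=\delta/m$ and a union bound over the rewards show that the scheme is correct. Since $A\ge2$, we have $\zeta\asymp L$ and $n\asymp n_\star$, as required.

Suppose instead that $L>S$. Rounding changes each row by at most $S/n\le\varepsilon/H^2$ in $\ell_1$ norm. Hence $|(\widehat P_{h,s,a}-P_{h,s,a})V|\le\varepsilon/(2H)$ for every $V$ with values in $[0,H]$. Summing over the steps, the value of any policy under any reward changes by at most $\varepsilon/2$. The planner is thus correct for all rewards at once, and
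\[
B\lesssim HS^2A\Big(1+\log\frac{H^2}\varepsilon\Big),\qquad\text{while}\qquad\phi(n_\star,S)=S\Big(1+2\log\frac H\varepsilon\Big).
\]
If $\varepsilon\le\sqrt H$, then $H^2/\varepsilon\le(H/\varepsilon)^3$ and so $B\lesssim HSA\,\phi(n_\star,S)$. For any $\varepsilon\le H$, the same bound holds up to a factor of $1+\log H$. This proves Theorem~\ref{thm:upper}.\qed

\subsection{Proof of Lemma~\ref{lem:plugin}}

Let $\widehat V_h$ and $\widehat Q_h$ be the optimal value function and Q-function in $\widehat P$, with $\widehat V_{H+1}=0$, and let $\widehat\pi$ be the greedy policy. Define
\[
\xi_h(s,a)=(\widehat P_{h,s,a}-P_{h,s,a})\widehat V_{h+1},\qquad v_h(s,a)=\mathsf{Var}_{P_{h,s,a}}(\widehat V_{h+1}),\qquad\mathsf{gap}_h(s,a)=\widehat V_h(s)-\widehat Q_h(s,a)\ge0.
\]
We write $\E^\pi$ for expectation over a trajectory of $\pi$ in the true environment, with the draws that define $\widehat P$ held fixed. Inside $\E^\pi$, the argument $(s_h,a_h)$ is suppressed.

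\paragraph{Step 1: concentration along trajectories.}
Let $Z_h(s,a)$ be the smallest $z\ge0$ such that
\begin{equation}\label{eq:Z}
|\xi_h(s,a)|\le\sqrt{\frac{2v_h(s,a)z}n}+\frac{Hz}n.
\end{equation}
The function $\widehat V_{h+1}$ takes values in $[0,H]$ and depends only on the draws at steps after $h$. Conditional on those draws, Bernstein's inequality gives $\mathbb P(Z_h(s,a)>z)\le2e^{-z}$. The conditional mean of $e^{Z_h(s,a)/2}$ is therefore at most $\int_0^\infty\min\{1,2/t^2\}\,\mathrm dt=2\sqrt2\le3$.

Fix any sequence $(s_h,a_h)_{h\le H}$. The variable $Z_h$ depends only on the draws at steps $h,\dots,H$. Integrating out the draws in the order $h=1,\dots,H$ shows that $\exp(\frac12\sum_hZ_h(s_h,a_h))$ has mean at most $3^H$. Let $\mathsf{unif}$ be the policy that always acts uniformly at random. Its trajectory law does not depend on the draws, so
\[
\Xi\coloneqq\E^{\mathsf{unif}}\exp\Big(\frac12\sum_hZ_h\Big)
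\]
also has mean at most $3^H$. By Markov's inequality, $\Xi\le3^H/\delta'$ with probability at least $1-\delta'$. We work on this event from now on.

The probability of a trajectory under any policy is at most $A^H$ times its probability under $\mathsf{unif}$. Jensen's inequality then gives, for all policies $\pi$ simultaneously,
\begin{equation}\label{eq:sumZ}
\E^\pi\sum_hZ_h\le2\log(A^H\Xi)\le\zeta.
\end{equation}

\paragraph{Step 2: bounding the total variance.}
For any policy $\pi$, put $E_\pi=\E^\pi\sum_h|\xi_h|$. The empirical Bellman equation can be written as
\begin{equation}\label{eq:residual}
\widehat V_h(s)-P_{h,s,a}\widehat V_{h+1}=r_h(s,a)+\mathsf{gap}_h(s,a)+\xi_h(s,a).
\end{equation}
Summing along a trajectory and taking expectations yields
\begin{equation}\label{eq:value-identity}
\widehat V_1(\rho)=\E^\pi\sum_h\big(r_h+\mathsf{gap}_h+\xi_h\big).
\end{equation}
In particular, $\E^\pi\sum_h(r_h+\mathsf{gap}_h)\le H+E_\pi$. It follows that
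\begin{align}
\E^\pi\sum_hv_h&=\E^\pi\sum_h\Big[\widehat V_{h+1}(s_{h+1})^2-\big(P_{h,s_h,a_h}\widehat V_{h+1}\big)^2\Big]
\overset{\text{(i)}}{\le}\E^\pi\sum_h\Big[\widehat V_h(s_h)^2-\big(P_{h,s_h,a_h}\widehat V_{h+1}\big)^2\Big]\notag\\
&\overset{\text{(ii)}}{\le}2H\,\E^\pi\sum_h\big(r_h+\mathsf{gap}_h+|\xi_h|\big)\le2H(H+2E_\pi).\label{eq:variance}
\end{align}
Here (i) shifts the index and uses $\widehat V_{H+1}=0$, while (ii) factors the difference of squares and applies \eqref{eq:residual}.

\paragraph{Step 3: bounding the suboptimality.}
Let $x=E_\pi/H$ and $\chi=\zeta/n\le\varepsilon^2/(100H^2)\le1/100$. Applying the Cauchy--Schwarz inequality to \eqref{eq:Z}, and then using \eqref{eq:sumZ} and \eqref{eq:variance}, we obtain
\[
x\le2\sqrt{\chi(1+2x)}+\chi.
\]
If $x>1$, the right-hand side is at most $0.35x+0.01<x$, a contradiction. So $x\le1$, and hence $x\le2\sqrt{3\chi}+\chi\le4\sqrt\chi$. Thus $E_\pi\le0.4\,\varepsilon$ for every policy $\pi$.

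Finally, apply \eqref{eq:value-identity} to an optimal policy $\pi^\star$, whose gaps are nonnegative, and to $\widehat\pi$, whose gaps vanish. This gives
\[
V_1^\star(\rho)-E_{\pi^\star}\le\widehat V_1(\rho)\le V_1^{\widehat\pi}(\rho)+E_{\widehat\pi},
\]
so that $V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)\le0.8\,\varepsilon$.\qed

\section{Discussion}

Hiding the reward has almost no effect on the minimax number of episodes, but it raises the memory requirement from at most a table of values to the smaller of the model and the data. Under the conditions of Theorem~\ref{thm:many} and for $\varepsilon\le\sqrt H$, a table of transition counts is an optimal summary up to a constant factor, for any number of rewards.

Several questions remain. Our upper bound concerns the summary passed to the planner. We have not shown that a single algorithm can attain optimal peak memory and optimal sample complexity when $S$ is large. When $\varepsilon>\sqrt H$ and $L>S$, our upper and lower bounds may differ by a factor of order $\log H$. Finally, the decoding argument for Family~I uses the convention that the planner outputs Markov policies. It would be interesting to know whether policies that continue to learn within an episode allow any saving.

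\appendix

\section{Proof of Lemma~\ref{lem:kashin}}\label{sec:kashin}

Let $N=64k$, and let the rows $U_1,\dots,U_N$ be independent and uniform on $\{\pm1\}^k$. For a unit vector $v$, the variable $\langle U_1,v\rangle$ has second moment $1$ and fourth moment at most $3$. H\"older's inequality gives $\E|\langle U_1,v\rangle|\ge1/\sqrt3>1/2$.

Let $\varsigma_1,\dots,\varsigma_N$ be independent uniform signs. The contraction principle \citep[Chapter~4]{ledoux1991probability} states that $\E\sup_{t\in\mathcal T}\sum_i\varsigma_i|t_i|\le\E\sup_{t\in\mathcal T}\sum_i\varsigma_it_i$ for every bounded $\mathcal T\subset\mathbb R^N$. Symmetrization followed by contraction yields
\[
\E\sup_{\|v\|_2=1}\Big(\E|\langle U_1,v\rangle|-\frac{\|Uv\|_1}N\Big)
\le\frac2N\,\E\sup_{\|v\|_2=1}\sum_i\varsigma_i|\langle U_i,v\rangle|
\le\frac2N\,\E\Big\|\sum_i\varsigma_iU_i\Big\|_2\le2\sqrt{\frac kN}=\frac14.
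\]
Consequently some realization of $U$ satisfies
\[
\frac{\|Uv\|_1}N\ge\frac{\|v\|_2}4\ge\frac{\|v\|_1}{4\sqrt k}\qquad\text{for all }v\in\mathbb R^k.
\]
The left-hand side is the support function of the compact convex set $\{U^\top\mu/N:\mu\in[-1,1]^N\}$. The right-hand side is the support function of the cube $\frac1{4\sqrt k}[-1,1]^k$. The first set therefore contains the second.\qed

\end{document}
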